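# Explicit Exploration Is Minimax Optimal under Low Misfit Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Henaff's DREEM algorithm learns a near-optimal policy in a large state space whenever a matrix of model errors, the misfit matrix, has low rank. It explores first and exploits afterwards, which costs regret of order $T^{2/3}$ over $T$ episodes. We show that merging the two phases, as R-max does for tabular problems, cannot improve this rate. There is a two-action problem whose misfit matrix has rank one under every divergence at once, and on which every algorithm has regret $\Omega(T^{2/3})$. We then determine the minimax regret for every $f$-divergence and every $T$, up to polynomial factors. It is always attained either by exploring and then exploiting, or by ignoring the rank condition. For the KL divergence, low rank gives no benefit. For total variation, which DREEM uses, we find the rate up to constants over an exponentially long range of $T$. With horizon $H$, $A$ actions, rank $d$ and $N$ models, it is $(H^5A^2d\log N)^{1/3}\,T^{2/3}$.

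## 1 Introduction

Does an agent lose anything by finishing its exploration before it starts to exploit? In tabular reinforcement learning (RL) it does. The $E^3$ algorithm [1] keeps the two activities apart, R-max [2] merges them through optimism, and later optimistic algorithms reach regret of order $\sqrt T$ [3]. A similar development took place under low Bellman rank, where the OLIVE algorithm [4] was refined into one with $\sqrt T$ regret [5].

Henaff [6] carried $E^3$ to large state spaces. His DREEM algorithm seeks policies on which candidate models disagree, and its sample complexity is polynomial in the rank $d$ of the model misfit matrix. Running its output in the remaining episodes gives regret $\tilde O\big((H^6A^4d^2\log(N|\Pi|))^{1/3}T^{2/3}\big)$, where $\Pi$ is the policy class. That paper proposes merging the two phases as future work. It also allows other divergences, such as KL, in its general scheme, although it analyzes only total variation.

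In this work, we determine how far either direction can go.

- **No divergence yields a rate below $T^{2/3}$** (Theorem 1). This holds at rank one, with two actions and a horizon logarithmic in $T$. Learners that only follow the optimal policies of candidate models, such as optimistic model selection and posterior sampling, can have linear regret.
- **Every $f$-divergence has an explicit minimax rate** (Theorem 2). All exponents between $2/3$ and $1$ occur.
- **For total variation, the rate is determined up to constants** (Theorem 3), in all of $H$, $A$, $d$, $N$ and $T$.

The lower bounds and the resulting classification are the contribution. The matching upper bounds adapt known techniques, and we prove them for completeness.

## 2 Algorithm

An episode is a sequence $s_0,a_0,s_1,\dots,a_{H-1},s_H$ with a fixed start state $s_0$. The state space is finite but arbitrarily large, and there are $A\ge2$ actions. The return is $\sum_{h=1}^H R(s_h)$ for a known reward function $R$ with values in $[0,1]$.

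As in [6], a *problem* consists of a class $\mathcal M$ of at most $N$ transition models and a finite policy class $\Pi$. The true model $M^\star$ lies in $\mathcal M$, and $\Pi$ contains an optimal policy $\pi_M$ for each $M\in\mathcal M$. We write $P_M^\pi$ for the law of a trajectory, $v_M^\pi$ for its expected return, and $v_M$ for the optimal value in $M$.

A learner knows the problem and $T$. It may randomize and may use any history-dependent policy. Its regret is $Tv_{M^\star}$ minus its expected total return over $T$ episodes.

We use the notation
$$\mathrm{TV}(P,Q)=\tfrac12\sum_s|P(s)-Q(s)|,\qquad \mathrm{hel}(P,Q)=1-\sum_s\sqrt{P(s)Q(s)},$$
and recall that $\mathrm{TV}^2\le2\,\mathrm{hel}$. An *$h$-sample from $\pi$* is obtained by following $\pi$ to $s_{h-1}$, taking a uniformly random action and recording that transition. It uses one episode.

Algorithm 1 is the scheme of [6], with disagreement measured on trajectories and elimination by likelihood.

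> **Algorithm 1** $(\alpha,n,\beta)$
>
> 1. Set $\mathcal V\leftarrow\mathcal M$.
> 2. Find $\pi\in\Pi$ and $M,M'\in\mathcal V$ that maximize $\mathrm{TV}(P_M^\pi,P_{M'}^\pi)$.
> 3. *Explore.* If the maximum exceeds $\alpha$, then for each $h=1,\dots,H$ in turn, collect $n$ fresh $h$-samples from $\pi$ and delete every model whose log-likelihood on them is more than $2\beta$ below the best in $\mathcal V$. Return to step 2.
> 4. *Exploit.* Otherwise, pick any $\tilde M\in\mathcal V$ and play $\pi_{\tilde M}$ in all remaining episodes.

## 3 Regret Analysis

All proofs are in Appendix A.

### 3.1 Structural Complexity Measure

By a *divergence* we mean any function $\delta(P,Q)\ge0$ of two distributions on the states that vanishes when $P=Q$, is finite when $P$ and $Q$ have the same support, and is unchanged by relabeling the states.

**Definition 1 (Misfit Rank).** The $\delta$-misfit of $M$ under $\pi$ at step $h$ is
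$$\mathcal W_\delta(\pi,M,h)=\mathbb E_{s_{h-1}\sim P_{M^\star}^\pi,\ a\sim\mathrm{Unif}}\ \delta\big(P_M(\cdot|s_{h-1},a),\,P_{M^\star}(\cdot|s_{h-1},a)\big).$$
A problem has $\delta$-misfit rank at most $d$ if, for every $M^\star\in\mathcal M$ and every $h$, the $\Pi\times\mathcal M$ matrix of these numbers has finite entries and rank at most $d$.

The choice $\delta=\mathrm{TV}$ gives the matrix of [6]. Our upper bounds use the rank condition only for the actual $M^\star$. Our hard instances satisfy it for every $M^\star$ and over all policies.

**Definition 2 (Minimax Regret).** Fix $H,A,d,N$. Then $\mathcal R_\delta(T)$ is the supremum, over problems of $\delta$-misfit rank at most $d$, of the smallest worst-case regret that a learner can achieve on the problem.

An *$f$-divergence* is $D_f(P,Q)=\sum_sQ(s)f(P(s)/Q(s))$, where $f\ge0$ is convex and $f(1)=0$, with the usual limiting conventions. We assume that $D_f(P,Q)>0$ when $P\ne Q$. The minimax regret will turn out to depend only on how $D_f$ compares two oppositely biased coins.

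**Definition 3 (Price of Exploration).** Let $g(b)=D_f\big(\mathrm{Ber}(\tfrac{1+b}2),\mathrm{Ber}(\tfrac{1-b}2)\big)$ for $b\in[0,1]$. Define
$$\omega_f(\epsilon)=\frac1{g(\epsilon)}\sup_{\epsilon\le b<1}\frac{g(b)}{b^2},\qquad \rho_f(T)=\sup_{0<\epsilon\le1/2}\min\{\omega_f(\epsilon),\,\epsilon T\}.$$

Informally, $\omega_f(\epsilon)$ is the number of samples needed to notice the least visible error whose divergence equals that of a bias $\epsilon$. It is nonincreasing in $\epsilon$ and at least $\epsilon^{-2}$. Hence $T^{2/3}\le\rho_f(T)\le T/2$ for $T\ge8$.

**Proposition 1.** *For all $P,Q$, and every $\epsilon\in(0,1/2]$ with $\omega_f(\epsilon)<\infty$,*
$$g\big(\mathrm{TV}(P,Q)/4\big)\ \le\ D_f(P,Q)\ \le\ 2g(\epsilon)\big(1+2\,\omega_f(\epsilon)\,\mathrm{hel}(P,Q)\big).$$

### 3.2 Hard Instance

Throughout this section, let
$$B=\min\{N,A^{H-1}\},$$
and assume $B\ge8$ and $T\ge8$. The instance has parameters $\epsilon\in(0,1/2]$, $b\in(0,1)$ and $\zeta\in(0,1]$.

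The first $H-1$ actions descend a known tree and select a leaf $y\in[B]$. On arrival, the environment draws a fresh context $u$ uniformly from $[9]^B$, and the state is $s_{H-1}=(y,u)$. The last action leads to one of five terminal states: win, lose, $\oplus$, $\ominus$ or $\circ$. The reward is $1$ at win and $0$ everywhere else. We use two pairs of distributions.

- $C_\pm$ gives win with probability $(1\pm\epsilon)/2$, and lose otherwise.
- $Q_\pm$ gives $\oplus$, $\ominus$, $\circ$ with probabilities $\zeta(1\pm b)/2$, $\ \zeta(1\mp b)/2$, $\ 1-\zeta$.

There is one model $M_x$ for each leaf $x\in[B]$. In $M_x$, the actions at $(y,u)$ behave as follows.

- The action **cash** draws from $C_+$ if $y=x$ and $u_x=1$, and from $C_-$ otherwise.
- The action **probe** draws from $Q_+$ if $y\ne x$ and $u_x\le3$, and from $Q_-$ otherwise.
- Every other action leads to $\circ$.

With cash alone, this is a search for one good leaf among $B$, and the misfit matrix has rank about $B$. The probe fills in the matrix. Two models disagree about cash only at their own leaves, and at those leaves they disagree about the probe correspondingly less often.

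**Lemma 1 (Rank One).** *Suppose $\delta(C_+,C_-)=\delta(Q_+,Q_-)=\kappa$, and let $M^\star=M_x$. For every policy $\pi$, the misfit vanishes for $h<H$, and*
$$\mathcal W_\delta(\pi,M_{x'},H)=\frac{4\kappa}{9A}\,\mathbf 1\{x'\ne x\}.$$

So every policy exposes every wrong model equally well. However, the information comes through an action that all models agree is bad. The next lemma says that a learner must either pay for this information or miss the good leaf.

**Lemma 2 (Probe or Lose).** *Let $\epsilon\le\frac18\sqrt{B/T}$. For every learner there is an $x$ such that, with probability at least $1/4$ under $M_x$, one of the following holds:*

- *the learner probes more than $1/(16\zeta b^2)$ times;*
- *the learner reaches leaf $x$ in at most $T/2$ episodes.*

*Its regret under $M_x$ is at least $\frac1{256}\min\{1/(\zeta b^2),\,\epsilon T\}$. If it never probes, its regret is at least $\epsilon T/72$.*

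When $b=\epsilon$ and $\zeta=1$, the pair $Q_\pm$ is a relabeling of the pair $C_\pm$. Lemma 1 then applies to all divergences together.

**Theorem 1.** *Each of the following statements holds for some problem whose $\delta$-misfit rank is one for every divergence $\delta$ simultaneously (or zero, if $\delta$ does not separate the models).*

1. *Every learner has worst-case regret at least $2^{-11}\min\{T^{2/3},\sqrt{BT}\}$.*
2. *Every learner that in each episode follows an optimal policy of some model in $\mathcal M$ has worst-case regret at least $2^{-10}\min\{T,\sqrt{BT}\}$.*

For example, take $A=2$, $N=T$ and $H=1+\lceil\log_2T\rceil$. The two bounds are then $\Omega(T^{2/3})$ and $\Omega(T)$, while $H$, $A$, $d$ and $\log N$ are all $O(\log T)$.

### 3.3 Minimax Regret

We now give two upper bounds. The first shows that Algorithm 1 pays about $\omega_f(\epsilon)$ for its exploration.

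**Lemma 3 (Explore, Then Exploit).** *Suppose the $D_f$-misfit rank is at most $d$. Let $\epsilon\in(0,1/2]$ satisfy $\omega:=\omega_f(\epsilon)<\infty$, and set*
$$r=\lceil5d\log_2(4d\omega)\rceil,\quad \beta=\log(NT^2),\quad n=\lceil4\beta\omega\rceil,\quad \alpha=32HA\sqrt r\,\epsilon .$$
*Then Algorithm 1 has regret at most $H^3rn+64H^2A\sqrt r\,\epsilon T+H$.*

The second is the guarantee of Exp4 [7], which needs no structure.

**Lemma 4 (Ignoring the Rank).** *On every problem, some learner has regret at most $H\sqrt{2ABT\log N}$.*

Tuning $b$ and $\zeta$ in the hard instance shows that the better of these two learners is always close to optimal.

**Theorem 2.** *There is a universal constant $C$ such that, for every $f$-divergence and every $d\ge1$,*
$$2^{-11}\ \le\ \frac{\mathcal R_{D_f}(T)}{\min\{\rho_f(T),\ \sqrt{BT}\}}\ \le\ C\,H^3Ad\log^2(NT).$$

## 4 Total Variation: A Sharp Instantiation

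Theorem 2 leaves a polynomial gap. For total variation, the divergence used by DREEM, we close it. Let $H\ge3$ and $N\ge2$, and write
$$D=H^2A^2d\log N,\qquad \ell=\lfloor H/3\rfloor,\qquad B_0=\min\{\sqrt N/2,\ A^\ell\}.$$
We assume $B_0\ge D$.

### 4.1 Hard Instance

Let $B_1=d\lfloor B_0/d\rfloor$ and $J=\lfloor\sqrt N\rfloor$. There are $B_1$ *corridors*, divided into $d$ groups of equal size. The first $\ell$ actions select a corridor through a known tree. Each corridor has $\ell$ consecutive states, and at each of them one action is **continue** and the other $A-1$ are **probes**.

- Continue leads to an absorbing dead state with probability $q=1/(2\ell)$, and otherwise advances.
- Advancing past the last state leads to an absorbing winning state, which is the only state with reward $1$. The return is then $H'=H-2\ell+1\ge H/3$.
- A probe leads to a *signal* state, and from there to the dead state.

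Let $\Theta=[B_1]\times[J]$. A signal state lists the values of the following variables, which are independent under a base law $\mu$:
$$\sigma_\theta\sim\mathrm{Unif}\{-1,1\},\quad Y_\theta\sim\mathrm{Unif}\{3,7\}\quad(\theta\in\Theta),\qquad X_x\sim\mathrm{Unif}\{0,3,15\}\quad(x\in[B_1]).$$

In the null model $M_0$, every probe draws from $\mu$. For $\epsilon\le1/60$, put $\gamma=\epsilon/\ell$ and $\eta=2\gamma/(A-1)$. For $\theta=(x,j)$, the model $M_\theta$ differs from $M_0$ in three ways.

- In corridor $x$, continue kills with probability $q-\gamma$.
- In corridor $x$, probes have density $1+\eta\sigma_\theta Y_\theta$ with respect to $\mu$.
- In the other corridors of the group of $x$, probes have density $1+\eta\sigma_\theta X_x$.

All these densities are at least $1/2$, and $0<\gamma<q$. The class consists of $M_0$ and the $M_\theta$, so it has $B_1J+1\le N$ models. The supports of $X$ and $Y$ are chosen so that the misfit cannot tell apart two corridors in the same group.

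**Lemma 5 (Rank $d$).** *This class has TV-misfit rank at most $d$, for every true model and over all policies.*

### 4.2 Regret

Each factor of $D$ has its own source.

- The advantage $\epsilon$ is spread over $\ell$ steps, whereas one probe ends the episode. This gives $H^2$.
- The bias $\gamma$ of one action is balanced by $A-1$ probes with bias of order $\gamma/A$. This gives $A^2$.
- Only one group carries a signal. This gives $d$.
- Even when $x$ is known, the signal has $J$ orthogonal candidates. This gives $\log N$.

**Theorem 3.** *There is a universal constant $c>0$ such that, if $B_0\ge D$ and $T\le B_0^3/D^2$, then*
$$c\,H\min\{T,\ D^{1/3}T^{2/3}\}\ \le\ \mathcal R_{\mathrm{TV}}(T)\ \le\ 6H\min\{T,\ D^{1/3}T^{2/3}\}.$$
*The upper bound holds for all $T$. It is attained by a learner that explores for a fixed number of episodes and then commits to one policy.*

Lemma 4 shows that some upper limit on $T$, polynomial in $\min\{N,A^H\}$, is necessary for the lower bound.

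## 5 Related Work

The misfit matrix of [6] descends from the Bellman rank [4] and the witness rank [8]. Those matrices evaluate a hypothesis at the action that its own policy would take, whereas the misfit matrix averages over all actions. This difference matters for regret. OLIVE also explores with uniform actions, but Dong et al. [5] replace them by a contextual bandit routine and obtain $\sqrt T$. Theorem 1 rules out any such repair for DREEM.

Later general frameworks give upper bounds for conditions of this kind. They include bilinear classes [9], the decision-estimation coefficient [10, 11], optimistic posterior sampling [12] and optimistic maximum likelihood [13]. When a separate exploration policy is needed, they lead to $T^{2/3}$ regret. Lemma 3 combines the scheme of [6] with likelihood elimination, as in [13], and a volumetric argument, as in [4]. The upper bound in Theorem 3 is the method of Agarwal and Zhang [12], applied to the misfit matrix.

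On the lower-bound side, [10] gives $\Omega(\sqrt{dT})$ for bilinear classes. Near-optimal PAC lower bounds, linear in $A$, are known for low-rank MDPs [14]. Low-rank MDPs have low Bellman rank, so no $T^{2/3}$ lower bound can come from them. We know of no earlier regret lower bound above $\sqrt T$ under low misfit rank, and no earlier comparison of divergences in this role.

The idea that a costly revealing action forces $T^{2/3}$ comes from partial monitoring [15]. Russo and Van Roy [16] use such actions to defeat optimism and posterior sampling. The closest construction is that of Chen et al. [17] for partially observable MDPs. It combines a tree, revealing actions and a chi-squared bound for a mixture, and our proofs use the same three ingredients. The new step is to balance the revealing action against the rewarding one, so that a fully observed MDP has exactly low misfit rank.

## 6 Examples

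The table evaluates Definition 3 for large $T$. In the fourth row, $p\ge1$ and $\bar p=\max\{p,2\}$.

| Divergence | $g(b)$ | $\omega_f(\epsilon)$ | $\rho_f(T)$ |
|---|---|---|---|
| Total variation | $b$ | $\epsilon^{-2}$ | $T^{2/3}$ |
| Squared Hellinger | $1-\sqrt{1-b^2}$ | $\Theta(\epsilon^{-2})$ | $\Theta(T^{2/3})$ |
| Jensen–Shannon | $\Theta(b^2)$ | $\Theta(\epsilon^{-2})$ | $\Theta(T^{2/3})$ |
| $\frac12\sum\lvert P-Q\rvert^p/(P+Q)^{p-1}$ | $b^p$ | $\epsilon^{-\bar p}$ | $T^{\bar p/(\bar p+1)}$ |
| KL, in either direction | $b\log\frac{1+b}{1-b}$ | $\infty$ | $T/2$ |
| $\chi^2$, in either direction | $4b^2/(1-b^2)$ | $\infty$ | $T/2$ |

For every unbounded $f$-divergence, rank one leaves the minimax regret at $\min\{T,\sqrt{BT}\}$ up to polynomial factors. This is the rate with no assumption at all. The reason is that very rare events can fill in the misfit matrix while revealing almost nothing. In particular, the sample complexity theorem of [6] has no analogue with KL misfit, since such a theorem would give sublinear regret.

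## 7 Conclusion

Under low misfit rank, keeping exploration apart from exploitation is minimax optimal whenever the rank condition is useful. This holds up to polynomial factors for every $f$-divergence, and up to constants for total variation in the range of Theorem 3. A unified algorithm with $\sqrt T$ regret therefore needs a different assumption, such as one stated at the actions that candidate policies take. We have not determined the sharp dependence on $H$, $A$ and $d$ for other divergences. The squared Hellinger distance would be a natural next case.

## References

[1] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[2] R. Brafman and M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 2002.

[3] T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

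[4] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[5] K. Dong, J. Peng, Y. Wang and Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.

[6] M. Henaff. Explicit explore-exploit algorithms in continuous state spaces. *NeurIPS*, 2019. arXiv:1911.00617.

[7] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Computing*, 2002.

[8] W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal and J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*, 2019.

[9] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang. Bilinear classes: a structural framework for provable generalization in RL. *ICML*, 2021.

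[10] D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[11] F. Chen, S. Mei and Y. Bai. Unified algorithms for RL with decision-estimation coefficients: PAC, reward-free, preference-based learning, and beyond. arXiv:2209.11745.

[12] A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: structural conditions and sample complexity. *NeurIPS*, 2022.

[13] Q. Liu, P. Netrapalli, C. Szepesvári and C. Jin. Optimistic MLE: a generic model-based algorithm for partially observable sequential decision making. *STOC*, 2023.

[14] Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

[15] N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.

[16] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

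[17] F. Chen, H. Wang, C. Xiong, S. Mei and Y. Bai. Lower bounds for learning in revealing POMDPs. *ICML*, 2023.

## A Proofs

### A.1 Technical Lemmas

**Technical Lemma 1 (Simulation).** *For all $\pi,M,M'$,*
$$|v_M^\pi-v_{M'}^\pi|\le H\cdot\mathrm{TV}(P_M^\pi,P_{M'}^\pi),\qquad \mathrm{TV}(P_M^\pi,P_{M^\star}^\pi)\le A\sum_{h=1}^H\mathcal W_{\mathrm{TV}}(\pi,M,h).$$

*Proof.* The first bound holds because returns lie in $[0,H]$.

For the second, couple the two trajectories maximally at each step for as long as they agree. The probability that they first separate at step $h$ is at most the expectation, under $P_{M^\star}^\pi$, of the total variation between the two transitions at $(s_{h-1},a_{h-1})$. Any action distribution is pointwise at most $A$ times the uniform one. ∎

For the next lemma, fix a learner and a stopping rule that is applied before the outcome of each transition is drawn. Let $\mathbb P_M$ be the law of the stopped transcript under $M$, including the learner's randomness. Suppose that the models $M_0,M,M'$ have the same transition supports, and let $L_M=d\mathbb P_M/d\mathbb P_{M_0}$.

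**Technical Lemma 2 (Change of Measure).**

1. *Suppose that the sum of $\mathrm{hel}(P_M(\cdot|s,a),P_{M_0}(\cdot|s,a))$ over the transitions of every stopped transcript is at most $\kappa$. Then $\mathrm{TV}(\mathbb P_M,\mathbb P_{M_0})\le\sqrt{2\kappa}$.*
2. *Suppose that the product of $\sum_{s'}P_M(s'|s,a)P_{M'}(s'|s,a)/P_{M_0}(s'|s,a)$ over the transitions of every stopped transcript is at most $\kappa$. Then $\mathbb E_{M_0}[L_ML_{M'}]\le\kappa$.*

*Proof.* The ratio $L_M$ is the product of the one-step likelihood ratios, since the learner's own factors cancel.

Divide each one-step factor of $\sqrt{L_M}$ by its conditional mean $1-\mathrm{hel}$. The result is a positive martingale of mean one under $M_0$. The product of the divisors is at least $1-\kappa$, so $\mathbb E_{M_0}\sqrt{L_M}\ge1-\kappa$. Part 1 follows from $\mathrm{TV}^2\le2\,\mathrm{hel}$.

For part 2, normalize $L_ML_{M'}$ in the same way. The product of the divisors is now at most $\kappa$. ∎

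**Technical Lemma 3 (Counting).** *Let $W$ be a finite matrix of rank at most $d$ with entries in $[0,\Gamma]$, where $\Gamma\ge1$. Let $r=\lceil5d\log_2(2d\Gamma)\rceil$. There are no rows $\pi_1,\dots,\pi_r$ and columns $M_1,\dots,M_r$ such that $W(\pi_i,M_i)\ge\sqrt r$ for all $i$ and $W(\pi_j,M_i)\le1$ for all $j<i$.*

*Proof.* Choose a basis of the row space, consisting of rows of $W$, with maximal volume. By Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$. Hence $W(\pi,M)=\langle u_\pi,w_M\rangle$ with vectors in $\mathbb R^d$ satisfying $\|u_\pi\|_\infty\le1$ and $\|w_M\|_\infty\le\Gamma$.

Suppose such a sequence exists. Put $\lambda=1/(d\Gamma^2)$ and $\Sigma_i=\lambda I+\sum_{j<i}u_{\pi_j}u_{\pi_j}^\top$. Then $w_{M_i}^\top\Sigma_iw_{M_i}\le1+(i-1)\le r$. By Cauchy–Schwarz, $u_{\pi_i}^\top\Sigma_i^{-1}u_{\pi_i}\ge1$, so $\det\Sigma_{i+1}\ge2\det\Sigma_i$.

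Bounding the final determinant through the trace gives $2^r\le(1+rd\Gamma^2)^d$. Let $z=\log_2(2d\Gamma)\ge1$. Since $r\le6dz$, we have $1+rd\Gamma^2\le2z4^z\le2^{4z}$. This gives $r\le4dz$, a contradiction. ∎

### A.2 Main Results

**Proof of Proposition 1.** Joint convexity of $D_f$ shows that $g$ is convex. Since $g\ge0$ and $g(0)=0$, it is nondecreasing, and
$$g(Kb)\ge Kg(b)\qquad\text{for }K\ge1,\ Kb\le1.\tag{1}$$
Explicitly, $g(b)=\frac{1-b}2f\big(\frac{1+b}{1-b}\big)+\frac{1+b}2f\big(\frac{1-b}{1+b}\big)$.

For the lower bound, let $\tau=\mathrm{TV}(P,Q)$ and $x=Q(\{P>Q\})$. Jensen's inequality on $\{P>Q\}$ and on its complement gives
$$D_f(P,Q)\ge x\,f\Big(1+\frac\tau x\Big)+(1-x)\,f\Big(1-\frac\tau{1-x}\Big)\ge f(1+\tau)+f(1-\tau).$$
The second step uses convexity and $f(1)=0$, and the case $x=0$ is read as a limit. For $b=\tau/4$ we have $1\le\frac{1+b}{1-b}\le1+\tau$ and $1-\tau\le\frac{1-b}{1+b}\le1$. Since $f$ is monotone on each side of $1$, the last expression is at least $g(\tau/4)$.

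For the upper bound, let $b_s=|P(s)-Q(s)|/(P(s)+Q(s))$, omitting states where both probabilities vanish. The explicit formula for $g$ gives
$$D_f(P,Q)\le D_f(P,Q)+D_f(Q,P)=\sum_s(P(s)+Q(s))\,g(b_s).$$
We have $g(b)\le g(\epsilon)(1+\omega_f(\epsilon)b^2)$ on $[0,1]$. This follows from monotonicity when $b\le\epsilon$, from the definition of $\omega_f$ when $\epsilon\le b<1$, and by taking a limit at $b=1$. Finally,
$$\sum_s(P(s)+Q(s))\,b_s^2\le2\sum_s\big(\sqrt{P(s)}-\sqrt{Q(s)}\big)^2=4\,\mathrm{hel}(P,Q).\qquad∎$$

**Proof of Lemma 1.** The models agree before the last transition, so the misfit vanishes for $h<H$.

Swapping win with lose, or $\oplus$ with $\ominus$, exchanges the two members of a pair. Thus $\delta$ equals $\kappa$ on each pair in either order. Under any policy, the context $u$ is independent of the leaf $y$. Fix $x'\ne x$ and a leaf $y$.

- If $y\notin\{x,x'\}$, the two models agree on cash. They differ on the probe with probability $2\cdot\frac13\cdot\frac23=\frac49$.
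- If $y\in\{x,x'\}$, they differ on cash with probability $\frac19$ and on the probe with probability $\frac13$. These sum to $\frac49$.

In both cases, the average over the context and a uniform action is $4\kappa/(9A)$. ∎

**Proof of Lemma 2.** Let $M_0$ be the reference model in which cash always draws from $C_-$ and the probe always draws from $Q_-$. It need not belong to $\mathcal M$. Let $K$ be the number of probes, and let $V_x$ be the number of episodes that reach leaf $x$. Choose $x$ with $\mathbb E_{M_0}V_x\le T/B$, and set
$$\bar K=\lfloor1/(16\zeta b^2)\rfloor,\qquad \bar V=\lfloor4T/B\rfloor\le T/2.$$

Stop the run just before the outcome of probe number $\bar K+1$, or on arrival number $\bar V+1$ at leaf $x$, whichever comes first. Let $F$ be the event that the run is not stopped by the second rule. By Markov's inequality, $\mathbb P_{M_0}(F)\ge3/4$.

The models $M_x$ and $M_0$ differ only on probes and on cash at leaf $x$. Moreover,
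$$\mathrm{hel}(Q_+,Q_-)=\zeta\big(1-\sqrt{1-b^2}\big)\le\zeta b^2,\qquad \mathrm{hel}(C_+,C_-)\le\epsilon^2.$$
Technical Lemma 2(1) therefore applies with $\kappa=\bar K\zeta b^2+\bar V\epsilon^2\le1/8$. It gives $\mathbb P_{M_x}(F)\ge1/4$. On $F$, the unstopped run has $K>\bar K$ or $V_x\le\bar V$. This proves the first claim.

Under $M_x$, the optimal value is $\frac{1-\epsilon}2+\frac\epsilon9$. Given the last state and action, the expected return is at most
$$\frac{1-\epsilon}2+\epsilon\,\mathbf 1\{y=x,\ u_x=1\}-\frac14\,\mathbf 1\{\text{probe}\}.$$
Since $u$ is independent of $y$, the regret is at least $\mathbb E_{M_x}\big[\frac\epsilon9(T-V_x)+\frac K4\big]$. Restricting to $F$ bounds this below by
$$\frac14\min\Big\{\frac1{64\zeta b^2},\ \frac{\epsilon T}{18}\Big\}.$$
If the learner never probes, then $V_x\le T/2$ on $F$, and only the second term is needed. ∎

**Proof of Theorem 1.** Take $b=\epsilon$ and $\zeta=1$. Lemma 1 applies to every divergence.

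For part 1, choose $\epsilon=\min\{T^{-1/3},\frac18\sqrt{B/T}\}$. Then $\epsilon T\le\epsilon^{-2}$, so Lemma 2 gives regret at least $\epsilon T/256$.

For part 2, choose $\epsilon=\min\{\frac12,\frac18\sqrt{B/T}\}$. An optimal policy of any model never probes, so Lemma 2 gives regret at least $\epsilon T/72$. ∎

**Proof of Lemma 3.** Write $\mathcal W=\mathcal W_{D_f}$ and $\phi=4g(\epsilon)$.

*Elimination.* Consider one batch of $n$ $h$-samples from $\pi$. Let $\Lambda(M)$ be the log-likelihood of $M$ on the batch. Let $\chi(M)$ be the expectation of $\mathrm{hel}$ between the transitions of $M$ and $M^\star$ at the sampled state and action. Given the past,
$$\mathbb E\,e^{(\Lambda(M)-\Lambda(M^\star))/2}=(1-\chi(M))^n\le e^{-n\chi(M)}.$$
There are at most $T$ batches. By Markov's inequality and a union bound, with probability at least $1-1/T$ we have, in every batch and for every $M$,
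$$\tfrac12\big(\Lambda(M)-\Lambda(M^\star)\big)\le\beta-n\chi(M).$$
The complementary event contributes at most $H$ to the regret, so assume that this event holds.

Then $M^\star$ is never deleted. Every survivor has $\Lambda(M)\ge\Lambda(M^\star)-2\beta$, and hence $\chi(M)\le2\beta/n\le1/(2\omega)$. By Proposition 1, every survivor has $\mathcal W(\pi,M,h)\le\phi$.

*Number of rounds.* Suppose round $i$ explores with policy $\pi_i$. By the triangle inequality, one of its two models, say $M_i$, satisfies $\mathrm{TV}(P_{M_i}^{\pi_i},P_{M^\star}^{\pi_i})>\alpha/2$. By Technical Lemma 1, some step $h_i$ has
$$\mathcal W_{\mathrm{TV}}(\pi_i,M_i,h_i)>\frac{\alpha}{2HA}=16\sqrt r\,\epsilon.$$
Proposition 1, Jensen's inequality and (1) now give
$$\mathcal W(\pi_i,M_i,h_i)\ge g(4\sqrt r\,\epsilon)\ge\sqrt r\,\phi.$$
Since $M_i$ survived the earlier rounds, $\mathcal W(\pi_j,M_i,h_i)\le\phi$ for all $j<i$. By Proposition 1, every entry of $\mathcal W$ is at most $2\omega\phi$.

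Apply Technical Lemma 3 to $\mathcal W(\cdot,\cdot,h)/\phi$ with $\Gamma=2\omega$. Each $h$ equals $h_i$ for fewer than $r$ rounds. Exploration therefore uses at most $Hr\cdot Hn$ episodes, each with regret at most $H$.

*Exploitation.* At step 4, both $\tilde M$ and $M^\star$ lie in $\mathcal V$. Hence $|v_{\tilde M}^\pi-v_{M^\star}^\pi|\le H\alpha$ for every $\pi\in\Pi$. Applying this to $\pi_{\tilde M}$ and $\pi_{M^\star}$ shows that each remaining episode has regret at most $2H\alpha$. ∎

**Proof of Lemma 4.** Take one deterministic optimal policy for each model as an expert. In episode $t$, draw an expert from the exponential weights distribution $p_t$ and follow it.

For a trajectory $\tau$, let $e(\tau)$ be the product of its true transition probabilities. Let $q_t(\tau)$ be the $p_t$-mass of the experts consistent with $\tau$. Then $\tau$ occurs with probability $q_t(\tau)e(\tau)$. Give each consistent expert the estimated loss $(1-\mathrm{return}(\tau)/H)/q_t(\tau)$, and give the others zero.

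These estimates are nonnegative and unbiased. Their $p_t$-weighted second moment is at most
$$\sum_{\tau:\,q_t(\tau)>0}e(\tau)\le\min\{N,A^H\}\le AB.$$
Indeed, the trajectories consistent with one deterministic policy have total $e$-mass one. The trajectories in the sum are covered by the $N$ experts, and also by the $A^H$ fixed action sequences.

The standard bound for exponential weights with rate $\lambda$ gives regret at most $H(\log N/\lambda+\lambda TAB/2)$. Optimizing over $\lambda$ proves the lemma. ∎

**Proof of Theorem 2.** Write $\rho=\rho_f(T)$.

*Lower bound.* Let $\epsilon\le\epsilon_0:=\min\{\frac12,\frac18\sqrt{B/T}\}$ and $b\in[\epsilon,1)$. Set $\zeta=g(\epsilon)/g(b)\in(0,1]$. Then
$$D_f(Q_+,Q_-)=\zeta g(b)=g(\epsilon)=D_f(C_+,C_-),$$
so the instance has rank one by Lemma 1. The supremum of $1/(\zeta b^2)$ over $b$ is $\omega_f(\epsilon)$. By Lemma 2,
$$\mathcal R_{D_f}(T)\ge\frac1{256}\sup_{\epsilon\le\epsilon_0}\min\{\omega_f(\epsilon),\epsilon T\}\ge\frac1{256}\min\{\rho,\ \epsilon_0T\}.$$
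The last step holds because $\omega_f$ is nonincreasing. Since $\rho\le T/2$, the right side is at least $2^{-11}\min\{\rho,\sqrt{BT}\}$.

*Upper bound.* Lemma 4 handles the term $\sqrt{BT}$. If $\rho\ge T/4$, the trivial bound $HT\le4H\rho$ handles the term $\rho$.

Otherwise, take $\epsilon=2\rho/T$. By the definition of $\rho$ we have $\min\{\omega_f(\epsilon),2\rho\}\le\rho$, so $\omega_f(\epsilon)\le\rho\le T$. We may assume $d\le N$. Lemma 3 then has $r=O(d\log(NT))$ and $n=O(\rho\log(NT))$, and it gives regret $O(H^3Ad\log^2(NT)\,\rho)$. ∎

### A.3 Total Variation

**Proof of Lemma 5.** Let $X,X'$ be uniform on $\{0,3,15\}$ and let $Y,Y'$ be uniform on $\{3,7\}$, all independent. Direct computation gives
$$\mathbb EX=6,\quad \mathbb EY=5,\quad \mathbb E\max(Y,Y')=6,\quad \mathbb E\max(X,X')=\tfrac{28}3,\quad \mathbb E\max(Y,X')=\tfrac{25}3.$$
For independent uniform signs and $a,a'\ge0$, we also have $\mathbb E|\sigma a-\sigma'a'|=\max(a,a')$.

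Fix two distinct models and a state in corridor $y$. We compute the sum over actions of the total variation between their transitions, in units of $\gamma$. If their probe densities are $1+\eta\xi$ and $1+\eta\xi'$, the probes together contribute
$$(A-1)\frac\eta2\,\mathbb E|\xi-\xi'|=\gamma\,\mathbb E|\xi-\xi'|.$$
Continue contributes $\gamma$ if $y$ is the favored corridor of exactly one of the two models, and zero otherwise.

If neither model favors a corridor in the group of $y$, the sum is zero. The remaining cases are as follows.

| Favored corridors in the group of $y$ | $y$ is not favored | $y$ is favored |
|---|---|---|
| Only one model has one | $\mathbb EX=6$ | $\mathbb EY+1=6$ |
| Both have the same one | $\mathbb EX=6$ | $\mathbb E\max(Y,Y')=6$ |
| They have different ones | $\mathbb E\max(X,X')=\frac{28}3$ | $\mathbb E\max(Y,X')+1=\frac{28}3$ |

The two columns agree. So for a fixed $M^\star$, the average error of $M$ at a corridor state is a number $w_k(M)$ that depends only on the group $k$. Outside the corridors the models agree. Therefore
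$$\mathcal W_{\mathrm{TV}}(\pi,M,h)=\sum_{k=1}^dP_{M^\star}^\pi\big(s_{h-1}\text{ lies in a corridor of group }k\big)\,w_k(M),$$
which has rank at most $d$. ∎

**Proof of Theorem 3, lower bound.** The assumption $B_0\ge D$ gives $B_1\ge B_0/2$. It also gives $\sqrt N/2\ge D\ge36\log N$, which forces $\log N\ge7$ and hence $B_1\ge64$. Set
$$\epsilon=\tfrac1{60}\min\{1,(D/T)^{1/3}\},\qquad \bar K=\Big\lfloor\frac{\log J}{78\eta^2}\Big\rfloor,\qquad \bar V=\Big\lfloor\frac{32T}{B_1}\Big\rfloor\le\frac T2.$$
Let $K_k$ be the number of probes in group $k$, and let $K=\sum_kK_k$. Let $V_x$ be the number of episodes that enter corridor $x$.

*Case 1: $\mathbb E_{M_0}K>d(\bar K+1)/32$.* Regret equals the expected sum of the optimal-value gaps of the actions taken. At any corridor state, continuing to the end is worth at least $H'(1-q)^\ell\ge H'/2$, while a probe is worth zero. So the regret under $M_0$ is at least $H'd(\bar K+1)/64$.

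We have $A-1\ge A/2$, $\ell\ge H/5$ and $\log J\ge\frac14\log N$. Hence, for a universal constant $c_1>0$,
$$d(\bar K+1)\ge\frac{d(A-1)^2\ell^2\log J}{312\,\epsilon^2}\ge\frac{c_1D}{\epsilon^2}\ge c_1D^{1/3}T^{2/3}.$$
Since $H'\ge H/3$, this gives the claim.

*Case 2: $\mathbb E_{M_0}K\le d(\bar K+1)/32$.* Let $k(x)$ be the group of $x$, and let
$$F_x=\{K_{k(x)}\le\bar K,\ V_x\le\bar V\}.$$
By Markov's inequality, the average of $\mathbb P_{M_0}(F_x^c)$ over $x$ is at most
$$\frac{\mathbb E_{M_0}K}{d(\bar K+1)}+\frac T{B_1(\bar V+1)}\le\frac1{16}.$$
Fix an $x$ with $\mathbb P_{M_0}(F_x^c)\le1/16$.

Stop the run just before the outcome of probe number $\bar K+1$ in group $k(x)$, or on entry number $\bar V+1$ into corridor $x$. The run is stopped exactly when $F_x$ fails. Let $L_j$ be the likelihood ratio of the stopped transcript under $M_{(x,j)}$ against $M_0$. For a pair $j,j'$, the one-step factors in Technical Lemma 2(2) are as follows.

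- A probe in group $k(x)$ has factor $1$ if $j\ne j'$, because the two signs are independent. If $j=j'$, the factor is at most $1+78\eta^2$, because $\mathbb EX^2=78$ and $\mathbb EY^2=29$. There are at most $\bar K$ such steps.
- A continue in corridor $x$ has factor $1+\gamma^2/(q(1-q))\le1+4\ell\gamma^2$. There are at most $\ell\bar V$ such steps.
- Every other factor is $1$.

Consequently,
$$\mathbb E_{M_0}[L_jL_{j'}]\le e^{4\epsilon^2\bar V}\,J^{\mathbf 1\{j=j'\}}.$$
The bound on $T$ gives $3600\,\epsilon^2T\le D^{2/3}T^{1/3}\le B_0\le2B_1$. Hence $4\epsilon^2\bar V\le256/3600<\log2$, and the average $\bar L=\frac1J\sum_jL_j$ satisfies $\mathbb E_{M_0}\bar L^2\le4$. By Cauchy–Schwarz,
$$\frac1J\sum_j\mathbb P_{M_{(x,j)}}(F_x^c)=\mathbb E_{M_0}\big[\bar L\,\mathbf 1_{F_x^c}\big]\le\sqrt{4/16}=\frac12.$$

So for some $j$, with probability at least $1/2$ under $M_{(x,j)}$, at least $T/2$ episodes enter a corridor other than $x$. Entering such a corridor costs at least
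$$H'\big((1-q+\gamma)^\ell-(1-q)^\ell\big)\ge H'\ell\gamma(1-q)^{\ell-1}\ge H'\epsilon/2.$$
The regret is therefore at least $H'\epsilon T/8\ge\frac H{1440}\min\{T,D^{1/3}T^{2/3}\}$. ∎

**Proof of Theorem 3, upper bound.** For $T\le D$, the trivial bound $HT$ suffices. For $T>D$, we use the method of [12]. Set
$$n=\lceil D^{1/3}T^{2/3}\rceil,\qquad \lambda=\sqrt{\frac{\log N}{nH^4A^2d}}.$$
Then $D\le n\le T$ and $\lambda H\le1$.

In episode $t\le n$, draw $M_t$ from
$$p_t(M)\propto e^{\lambda(t-1)v_M}\prod_{i<t}\sqrt{P_M(o_i)},$$
where $P_M(o_i)$ is the probability that $M$ gives to the next state in the recorded transition $o_i$. Draw $h_t$ uniformly from $[H]$, and let $o_t$ be an $h_t$-sample from $\pi_{M_t}$. After episode $n$, pick $t\in[n]$ uniformly and commit to $\pi_{M_t}$.

Write $v^\star=v_{M^\star}$, and let $\mathbb E_t$ denote expectation given the first $t-1$ episodes. Let $\chi_t(M)$ be the $\mathbb E_t$-expectation of $\mathrm{hel}$ between the transitions of $M$ and $M^\star$ at the state and action of $o_t$. Put $\bar\chi_t=\mathbb E_{M\sim p_t}\chi_t(M)$.

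*Optimism.* Define
$$Z_t=\sum_Me^{\lambda t(v_M-v^\star)}\prod_{i\le t}\sqrt{P_M(o_i)/P_{M^\star}(o_i)}.$$
Then $Z_0\le N$, and the term $M^\star$ shows that $Z_n\ge1$. We use $\log z\le z-1$, together with $1/3\le e^a\le1+a+a^2$ for $|a|\le1$. These give
$$\mathbb E_t\log\frac{Z_t}{Z_{t-1}}\le\mathbb E_{M\sim p_t}\big[e^{\lambda(v_M-v^\star)}(1-\chi_t(M))\big]-1\le\lambda\,\mathbb E_t[v_{M_t}-v^\star]+\lambda^2H^2-\frac{\bar\chi_t}3.$$
Summing over $t$ yields
$$\sum_{t=1}^n\mathbb E\Big[v^\star-v_{M_t}+\frac{\bar\chi_t}{3\lambda}\Big]\le\frac{\log N}\lambda+n\lambda H^2.\tag{2}$$

*Decoupling.* Fix $h$, and factor $\mathcal W_{\mathrm{TV}}(\pi_{M'},M,h)=\langle u_{M'},w_M\rangle$ in $\mathbb R^d$. Let $M,M'\sim p_t$ be independent, and let $\Sigma=\mathbb E\,u_Mu_M^\top$, with pseudoinverse $\Sigma^+$. By Cauchy–Schwarz,
$$\mathbb E\langle u_M,w_M\rangle\le\sqrt{\mathbb E[u_M^\top\Sigma^+u_M]\ \mathbb E[w_M^\top\Sigma w_M]}\le\sqrt{d\ \mathbb E\langle u_{M'},w_M\rangle^2}.$$
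By Jensen's inequality and $\mathrm{TV}^2\le2\,\mathrm{hel}$, the average over $h$ of $\mathbb E\langle u_{M'},w_M\rangle^2$ is at most $2\bar\chi_t$. Technical Lemma 1 and the AM–GM inequality now give
$$\mathbb E_t\big[v_{M_t}-v_{M^\star}^{\pi_{M_t}}\big]\le H^2A\sqrt{2d\bar\chi_t}\le\frac{\bar\chi_t}{3\lambda}+\frac32\lambda H^4A^2d.\tag{3}$$

Combining (2) and (3), the committed policy has expected suboptimality at most
$$\frac{\log N}{n\lambda}+\frac52\lambda H^4A^2d=\frac72H\sqrt{D/n}.$$
The total regret is at most $Hn+\frac72HT\sqrt{D/n}\le6HD^{1/3}T^{2/3}$. ∎
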